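# Distribution-Free Survival Regression on a Continuous Markov Marker Using Merged Life Histories

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric estimators of a conditional survival function usually smooth over the covariate, and their squared error is of larger order than $1/n$. Here the covariate is the current value of a scalar marker that is monitored continuously and is a strong Markov process with continuous paths. We propose an estimator that merges the observed paths where they meet and has no smoothing parameter.

Suppose that death occurs when the marker reaches a threshold, which may be unknown and may move. With $n$ i.i.d. uncensored histories, the mean squared error at any fixed horizon, averaged over the initial marker value, is at most $1/n$. This holds for every $n$ and every such process, without smoothness, nondegeneracy or time homogeneity. No estimator can guarantee less than $1/(3n+6)$. The upper bound also holds for the transition distribution function of any continuous strong Markov process on the line.

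For a general Markov death mechanism the bound is $(1+2D_n)/n$, where $D_n$ is an expected count of deaths among the merged paths, and this order is minimax. The count is bounded for diffusions on a bounded interval with bounded drift, bounded hazard and volatility bounded below. Censoring with hazard at most $\gamma$, which may depend on the subject's past, multiplies the bounds by $8e^{7\gamma}$. For threshold models we give finite-sample confidence intervals of average length $O(n^{-1/2})$. For uncensored data with a continuous initial distribution and bounded $D_n$, we prove root-$n$ asymptotic normality at almost every marker value.

*Keywords and phrases:* censoring; coalescing paths; dynamic prediction; martingale; minimax risk; threshold model; time-dependent covariate.

## 1 Introduction and Summary

Let $T$ be the lifetime of a subject on whom a real-valued marker $Z(v)$ is recorded, and let time $0$ be the moment at which a prognosis is wanted. The function to be estimated is

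$$S(t\mid z)=P(T>t\mid Z(0)=z). \tag{1.1}$$

For a covariate that does not change, the standard nonparametric method is to smooth over $z$. Beran (1981) used a local Nelson-Aalen estimator, whose limit theory was developed by Dabrowska (1987) and McKeague and Utikal (1990). Li and Doss (1993) replaced the local average by a local linear fit, in the counting process model with intensity

$$\lambda(v)=Y(v)\,\alpha(v,Z(v)), \tag{1.2}$$

where $Y$ is the at-risk indicator. With two derivatives in $z$, their squared error is almost of order $n^{-4/5}$. They argue by analogy with ordinary regression (cf. Stone (1982)) that no more should be expected, and that a centered limit requires undersmoothing.

Model (1.2) allows the covariate to move, but the survival function obtained from $\alpha(\cdot,z)$ belongs to a subject whose covariate stays at $z$. For a moving marker, (1.1) also depends on the law of the motion (Jewell and Nielsen (1993)). One can regress on $Z(0)$ alone, as in landmarking (van Houwelingen (2007)). Alternatively, one can postulate a parametric diffusion for the marker, with death either at a threshold (Aalen and Gjessing (2001), Lee and Whitmore (2006)) or at a marker-dependent rate (Woodbury and Manton (1977)). For a marker with finitely many states, the Markov property alone gives root-$n$ estimates (Aalen and Johansen (1978)).

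We keep two qualitative features of the diffusion models, the strong Markov property and continuity of paths, and discard the rest. Our estimator is easiest to describe for uncensored data. Put the subjects in random order. The first subject keeps its path. Each later subject follows its own path until it touches one of the paths already laid down, and then follows that one. Record the resulting lifetime of the subject whose initial value is next above $z$. The distribution of this lifetime over the random order is the estimator $S_n(\cdot\mid z)$.

If $F$ is the distribution of $Z(0)$, we shall prove that in every threshold model

$$\int E\big(S_n(t\mid z)-S(t\mid z)\big)^2F(dz)\le\frac1n\qquad\text{for all } n \text{ and } t. \tag{1.3}$$

The whole regression function is thus estimated with the order of accuracy of a single proportion. The marker need not have a generator or a transition density, and $S(t\mid\cdot)$ may be singular or discontinuous. Two facts drive the proof. First, averaging over orders discounts the variance picked up from the $r$th subject by a factor of about $r/n$. Second, the variance carried by all the merged paths together is bounded, because paths that fluctuate soon meet.

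Parametric rates from continuous observation are known for stationary densities (Castellana and Leadbetter (1986)). Mou (2025) obtains them for discounted value functions of smooth, uniformly elliptic, ergodic diffusions. From independent paths, Comte and Marie (2024) estimate the transition density of a regular homogeneous diffusion at nonparametric rates, and Bagkavos et al. (2025) use time homogeneity to improve the nonparametric rate for predicted hazards. These results rest on regularity or homogeneity of the process. We know of no earlier bound that is uniform over all continuous strong Markov processes.

Several ingredients are borrowed. The merging is Arratia's (1979) construction of coalescing paths. Recombination of observed trajectories has been studied for finite chains by Grünewälder and Obermayer (2011) and Cheikhi and Russo (2023), and for Lipschitz dynamics by Fonteneau et al. (2013). Passing a censored subject's weight to others with similar markers follows Malani (1995). The martingale in Lemma 6.1 is related to the one used in the three-player ruin problem (Engel (1993)), and inequality (6.5) is in the spirit of the revealment bound of Schramm and Steif (2010).

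Section 2 defines the estimators. Section 3 states a risk bound (Theorem 1) and a central limit theorem (Theorem 2) in terms of a quantity $D_n$. Section 4 bounds $D_n$ for threshold models and for model (1.2), and gives confidence intervals and lower bounds. Section 5 contains two examples, and Section 6 the proofs.

## 2 The Model and the Estimators

### 2.1 Markov Process Formulation

Time runs over $[0,1]$. The *history* of a subject consists of an entry time $L\ge0$, a death time $T>L$, and a marker path $Z(v)$, $v\ge L$. It is adapted to a filtration $\mathcal F(v)$ that satisfies the usual conditions. Any further information in this filtration is counted as part of the history. The marker is real before $T$ and equals a cemetery state $\partial$ from $T$ on. All functions are taken to vanish at $\partial$.

Observation stops at a censoring time $C$, after which the history continues unobserved. The subject is *at risk* at $v$ if $L\le v<T\wedge C$. We observe $n$ i.i.d. subjects, and write

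$$F_v(A)=P(\text{at risk at } v,\ Z(v)\in A),\qquad F=F_0 .$$

If all subjects enter at time $0$, then $F$ is the distribution of $Z(0)$. Otherwise it is a subdistribution.

Let $P_{s,z}$ be the law of the path of a subject who is alive at time $s$ with marker value $z$. Fix $t\in(0,1]$ and a nondecreasing function $g:\mathbb R\to[0,1]$, and put

$$u(s,z)=E_{s,z}\,g(Z(t)),\qquad u(z)=u(0,z).$$

The choice $g=1$ gives $u(z)=S(t\mid z)$. The choice $g=I_{(y,\infty)}$ gives $P(T>t,\ Z(t)>y\mid Z(0)=z)$.

### 2.2 Merging Life Histories

An ordered list of subjects $1,2,\dots$ is *merged from time $s$* as follows. Recursively, let $\tau_k$ be the first time $v\ge s$ at which either subject $k$ is not at risk, or

$$Z_k(v)=Z_j(v)\quad\text{for some } j<k \text{ with } v<\tau_j .$$

Put $\tau_k=\infty$ if there is no such time. By right continuity, a finite infimum is attained.

Subject $k$ is called a *leader* on $[s,\tau_k)$. At any time the leaders have distinct marker values. If $k$ is at risk at $s$ and $\tau_k$ is finite, then at $\tau_k$ it dies, is censored, or *joins* the unique leader that shares its marker value. Adding subjects at the end of the list does not affect the earlier ones.

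### 2.3 The Estimators

Put the $n$ subjects in uniformly random order, and cut the list into consecutive blocks of sizes $b_0,b_1,\dots$. In a study without censoring take $b_0=n$. Otherwise take $b_k=\lfloor n2^{-k-1}\rfloor$.

We construct an artificial history $Z^*$, called the *tracer*, in stages. Stage $0$ begins at time $0$ and position $z$. If stage $k$ begins at time $s$ and position $x$, it proceeds as follows.

(a) Block $k$ is merged from time $s$.

(b) The tracer moves to the *successor* of $x$, that is, to the member of block $k$ at risk at $s$ who has the smallest marker value above $x$. If there is no successor, the tracer moves to $+\infty$ and stays there alive. We set $g(+\infty)=u(s,+\infty)=1$.

(c) The tracer follows this subject, its *carrier*. When the carrier joins a leader, that leader becomes the carrier. If the carrier dies, the tracer dies. If the carrier is censored, stage $k+1$ begins at that time and position.

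Ties in (b) are broken by independent uniform labels, one for each subject and a new one for the tracer at each stage. By convention a subject is the carrier on a left-open, right-closed time interval. With $E^*$ denoting the average over the order and the labels, the estimator is

$$u_n(z)=E^*g(Z^*(t)). \tag{2.1}$$

For $g=1$ we write it as $S_n(t\mid z)$. Replacing $E^*$ by an average over $n$ independent draws adds at most $1/(4n)$ to the mean squared error.

**Remark** Let $N_j$ count the observed death of subject $j$, and let $W_j(v)$ be the $E^*$-probability that $j$ is the carrier at $v$. Then

$$S_n(t\mid z)=\prod_{v\le t}\Big(1-\sum_j c_j(v)\,\Delta N_j(v)\Big),\qquad c_j(v)=\frac{W_j(v)}{S_n(v-\mid z)} .$$

So $S_n$ is a product-limit estimator with predictable weights, similar in form to the Beran-type estimators of Li and Doss. Its weights start next to $z$ and spread as the paths meet.

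## 3 Risk and Weak Convergence of the Estimators

### 3.1 Notation and Assumptions

CONDITION A

(A1) The marker path is continuous on $[L,T)$.

(A2) For bounded Borel $\varphi$ and $t'\le 1$, the function $P_{s,t'}\varphi(z)=E_{s,z}\varphi(Z(t'))$ is Borel in $(s,z)$. For every stopping time $\tau\le t'$,
$$E\big(\varphi(Z(t'))\mid\mathcal F(\tau)\big)=P_{\tau,t'}\varphi(Z(\tau))\quad\text{on }\{L\le\tau\}.$$

Assumptions on the paths, here and below, are understood to hold under each $P_{s,z}$ as well.

CONDITION B

The censoring time is $C=\inf\{v\ge L:\int_L^v\lambda^C(w)\,dw\ge\eta\}$. Here $\eta$ is a standard exponential variable independent of the history, and $\lambda^C$ is progressively measurable with $0\le\lambda^C\le\gamma$.

Thus censoring may depend on the subject's entire past. The estimator uses neither $\lambda^C$ nor $\gamma$.

In a merged list, call the death of a leader at time $v$ *out of order* if some leader that was below it just before $v$ is still alive at $v$. Define

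$$D_n=\sup_{0\le s\le1}E\big(\text{number of out-of-order deaths when } n+1 \text{ subjects are merged from time } s\big).$$

This count can only increase when subjects are added to the list. We write $D_\infty=\lim D_n$. The risk of an estimator $\tilde u$ is

$$\mathcal R(\tilde u)=\int E\big(\tilde u(z)-u(z)\big)^2F(dz).$$

### 3.2 Main Theorems

**Theorem 1** *Assume Condition A, and let $n\ge1$.*

*(1) If there is no censoring and $b_0=n$, then*
$$\mathcal R(u_n)\le\frac{1+2D_n}{n}.$$

*(2) Under Condition B, with $b_k=\lfloor n2^{-k-1}\rfloor$,*
$$\mathcal R(u_n)\le 8e^{7\gamma}\,\frac{1+2D_n}{n}.$$

**Theorem 2** *Assume Condition A. Suppose that all subjects enter at time $0$, there is no censoring, $F$ is continuous and $D_\infty<\infty$. Let $X_i$ be the history of subject $i$. Then for $F$-almost every $z$ there is a centered square integrable function $\xi_z$ such that*
$$\sqrt n\,\big(u_n(z)-u(z)\big)=\frac1{\sqrt n}\sum_{i=1}^n\xi_z(X_i)+o_p(1)\xrightarrow{d}\mathcal N(0,E\xi_z^2).$$
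*The variance, which may be zero, satisfies $\int E\xi_z^2\,F(dz)\le1+2D_\infty$.*

## 4 Results for Threshold Models and Hazard Models

### 4.1 Threshold Models

We speak of a *threshold model* if there is a function $\beta:[0,1]\to[-\infty,\infty)$ such that $Z(v)>\beta(v)$ for $L\le v<T$, and $Z(T-)\le\beta(T)$ whenever $T\le1$. The function $\beta$ need not be known. A process without deaths is included by taking $\beta=-\infty$.

In these models the estimator is biased upward, which leads to confidence intervals with guaranteed coverage. Define the *lower* version of (2.1) by using in step (b) the next subject below $x$, and letting the tracer die if there is none.

For $n\ge4$ put $G=\lfloor\sqrt n\rfloor$ and form $G$ disjoint groups of $G$ subjects. Let $\hat u_+$ and $s_+^2$ be the mean and sample variance of the $G$ group estimates (2.1). Define $\hat u_-$ and $s_-^2$ likewise from the lower version. For $0<\epsilon<1$ and $\kappa=\log(4/\epsilon)$, set

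$$I_n(z)=\Big[\hat u_--s_-\sqrt{\tfrac{2\kappa}{G}}-\tfrac{7\kappa}{3(G-1)},\ \ \hat u_++s_+\sqrt{\tfrac{2\kappa}{G}}+\tfrac{7\kappa}{3(G-1)}\Big].$$

**Theorem 3** *Assume Conditions A and B and a threshold model.*

*(1) $D_n=0$ for all $n$. Hence $\mathcal R(u_n)\le1/n$ without censoring, and $\mathcal R(u_n)\le8e^{7\gamma}/n$ with censoring.*

*(2) $P(u(z)\in I_n(z))\ge1-\epsilon$ for every initial value $z$ and every $n\ge4$. For an absolute constant $c$, the length of the interval satisfies*
$$\int E|I_n(z)|\,F(dz)\le c\,e^{4\gamma}\kappa/\sqrt n .$$

### 4.2 Hazard Models

We now turn to model (1.2). Suppose that, until death, the marker moves in an interval according to

$$dZ=\mu(v,Z)\,dv+\sigma(v,Z)\,dB+d\Lambda, \tag{4.1}$$

where $B$ is a Brownian motion and $\Lambda$ is an inward reflection term at the finite endpoints, if any. Let $\ell_n$ be the supremum over $v$ of the expected range of the marker values at risk at $v$ among $n+1$ subjects.

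**Theorem 4** *Assume Conditions A and B and (4.1), and let death have intensity $\alpha(v,Z(v))$. Suppose that $\mu,\sigma,\alpha$ are measurable, with $|\mu|\le\mu_0$, $\sigma\ge\sigma_0>0$ and $\alpha\le\alpha_0$. Then*
$$D_n\le\alpha_0\,\ell_n\Big(\frac3{\sigma_0}+\frac{4\mu_0}{\sigma_0^2}\Big).$$

For a marker in $[0,1]$ we have $\ell_n\le1$. The risk is then $O(1/n)$, although none of the three coefficients is assumed continuous.

### 4.3 Remarks on the Rate of Convergence

The bound (1.3) is asymptotically within a factor of three of the minimax risk, and the term $D_n$ in Theorem 1 has the right order.

**Theorem 5** *Let $g=1$. Consider laws that satisfy Condition A, with entry at time $0$ and no censoring. For every estimator $\tilde u$:*

*(1) The supremum of $\mathcal R(\tilde u)$ over threshold models is at least $1/(3n+6)$.*

*(2) For each integer $d\ge0$, the supremum of $\mathcal R(\tilde u)$ over laws with $D_n\le d$ is at least $(d+1)/\{6(n+2d+2)\}$.*

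There is no analogue of (1.3) for markers that jump or for two-dimensional markers. Let $A$ be an arbitrary Borel set. A scalar marker can stay fixed and then jump below the threshold exactly when its value is in $A$. A two-dimensional marker can keep one coordinate fixed, while the other moves continuously to the threshold exactly when the first is in $A$. In either case $1-S(1\mid\cdot)$ is an arbitrary indicator function, and no estimator is uniformly consistent.

Our results require exact monitoring in continuous time. The constant for censored data is crude, and we make no claim of asymptotic efficiency.

## 5 Illustration on Two Examples

First take three subjects with initial values $z_1<z_2<z_3$. Paths 1 and 2 cross, after which subject 2 reaches the threshold. Subjects 1 and 3 survive, and path 3 meets neither of the others. A tracer placed on subject 1 or 2 survives exactly when subject 1 precedes subject 2 in the random order. Hence $S_n(1\mid z)$ equals $1/2$ for $z<z_2$ and $1$ for $z>z_2$. The two lower subjects are pooled because their paths met, whatever the distance between $z_1$ and $z_2$.

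The second example shows what is gained by using the paths. Let $h$ be any increasing homeomorphism of $[0,1]$, let $\Phi$ be the normal distribution function, and put

$$Z(v)=h^{-1}\Big(\Phi\big(B(v)/\sqrt{1-v}\big)\Big),\qquad v<1,$$

where the Brownian motion $B$ is started so that $Z(0)$ is uniform. The marker tends to $0$ or $1$ as $v\uparrow1$. Let the subject die at time 1 in the first case. This is a threshold model with $S(1\mid z)=h(z)$.

The pairs $(Z_i(0),T_i)$ form a binary regression sample with regression function $h$. The possible functions $h$ include all small Lipschitz perturbations of the identity supported in $[1/4,3/4]$. Estimators based on these pairs are therefore subject to the usual lower bound of order $n^{-2/3}$ for Lipschitz regression. The estimator (2.1) has risk at most $1/n$ for every $h$.

## 6 Proofs of the Theorems

We use the augmented product of the subjects' filtrations, with the variables $\eta_j$ and the labels included at time $0$. The times in Sections 2.2 and 2.3 are first entrance times of progressive sets, and so are stopping times. By Jensen's inequality, it suffices to prove the risk bounds with the labels held fixed and only the order averaged out.

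Let $m_j$ be the right-continuous version of $E\big(g(Z_j(t))I(L_j\le t)\mid\mathcal F_j(v)\big)$. Two optional processes that agree at every stopping time are indistinguishable, so (A2) gives, almost surely,

$$m_j(v)=u(v,Z_j(v))\quad\text{for all } v\in[L_j,t]. \tag{6.1}$$

The $m_j$ are independent martingales with values in $[0,1]$, and hence are orthogonal. Each remains a martingale, with the same predictable variation $\langle m_j\rangle$, when independent information is added to the filtration.

Given all the histories, the censoring times are independent with hazard at most $\gamma$. Suppose that $H(v)\ge0$ is determined by the histories, the labels and the censorings strictly before $v$. Then

$$E\big(H(C_j)I(C_j\le1)\big)\le\gamma\,E\int_0^1H(v)I(v\le C_j)\,dv. \tag{6.2}$$

For the same reason, in a list merged from a fixed time, a censoring almost surely does not coincide with another censoring, a death, a joining or a jump of some $m_j$.

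Fix $s\le t$, and merge subjects $1,\dots,l$ from time $s$. For $v\in[s,t]$ write down the number $0$, then the values $m_k(v)$ of the leaders in increasing order of their markers, and then the number $1$. Let $V_l(v)$ be the sum of the squares of the successive differences in this sequence, and $V_l'(v)$ the sum of their absolute values. Put

$$q_k=E\int_s^{\tau_k\wedge t}e^{\gamma(v-s)}\,d\langle m_k\rangle(v),\qquad \mathcal B=e^{2\gamma}(1+2D_n).$$

Note that $q_k$ does not depend on $l$.

**Lemma 6.1** *For $l\le n+1$,*
$$EV_l(s)+2\sum_{k=1}^lq_k\le\mathcal B .$$
*If there is no censoring, then also $EV'_l(s)\le1+2D_n$.*

**Proof** Leaders have continuous paths and distinct values, so they keep their order. Between consecutive times $\tau_k$ the set of leaders is fixed, and each leader occurs in exactly two differences. By orthogonality, on such an interval
$$dV_l-2\sum_{\text{leaders}}d\langle m_k\rangle$$
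is a martingale increment. We include in it any jumps of the $m_k$ at the right endpoint. At that endpoint some entries are then deleted, and there are three cases.

*Deaths.* A dead leader has entry $0$. Delete these entries from the bottom up. Deleting a zero between entries $x$ and $y$ changes $V_l$ by $-2xy\ge-2$. If the death is not out of order, all leaders below have already been deleted. Then $x=0$ and there is no change.

*Joinings.* By continuity, the remaining subjects are still weakly ordered. Those with a common marker value are consecutive, and they have equal entries by (6.1). Exactly one of them remains a leader, so $V_l$ does not change.

*Censorings.* Deleting an entry between differences $x$ and $y$ changes $V_l$ by $2xy\ge-(x^2+y^2)$. The sum of $x^2+y^2$ over all leaders is at most $2V_l$. By (6.2), the expected rate of loss is at most $2\gamma EV_l$.

Now apply the product rule to $e^{2\gamma(v-s)}V_l(v)$. The derivative of the exponential offsets the loss from censoring, and we obtain
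$$e^{2\gamma(t-s)}EV_l(t)\ge EV_l(s)+2\sum_{k=1}^lq_k-2e^{2\gamma}D_n .$$
At time $t$ the entries are the numbers $g(Z_k(t))$, which are nondecreasing along the sequence. Hence $V_l(t)\le V_l'(t)=1$, and the first assertion follows.

Without censoring, $V_l'$ is a submartingale between deletions. A joining leaves it unchanged. A death lowers it by $2\min(x,y)$, which is at most $2$ and is zero unless the death is out of order. This gives the second assertion. ∎

Next consider a single stage, begun at a fixed time $s\le t$ and position $z$, with block $1,\dots,b$, where $b\le n$. Write $z_b^+$ for the marker value of the successor of $z$ among $b$ subjects, with $z^+_b=+\infty$ if there is none. Put
$$\Delta=u(s,z_b^+)-u(s,z).$$
Let $R(v)$ be the index of the carrier at time $v$, with $R(v)=0$ when the stage is not running. Define
$$Q_l(z)=E\sum_{r>l}\int_s^tI(R(v)=r)\,d\langle m_r\rangle(v),\qquad 0\le l<b .$$

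**Lemma 6.2** *The following statements hold.*

*(1) $\int E\Delta^2\,F_s(dz)\le EV_{b+1}(s)/(b+1)$ and $\int E|\Delta|\,F_s(dz)\le EV'_{b+1}(s)/(b+1)$. Also $\int P(z_b^+\in A)\,F_s(dz)\le F_s(A)$ for Borel $A\subset\mathbb R$.*

*(2) There are functions $\psi_l\ge0$, not depending on $b$, with $\psi_l(+\infty)=0$, such that*
$$Q_l(z)\le E\psi_l(z^+_{b-l})\qquad\text{and}\qquad\int\psi_l\,dF_s\le q_{l+1}.$$
*In particular, $\int Q_l\,dF_s\le q_{l+1}$.*

*(3) When $z$ is integrated against $F_s$, the subdistribution of the time and position at which the stage ends by censoring is at most $\gamma e^{\gamma(v-s)}\,dv\,F_v(dx)$.*

**Proof** (1) Represent $z$ by an additional subject, counted only if it is at risk at $s$. The $b+1$ subjects, with their labels, are exchangeable. Let each subject at risk play the part of $z$ in turn. The resulting values of $\Delta^2$ sum to at most $V_{b+1}(s)$, and those of $|\Delta|$ to at most $V'_{b+1}(s)$. Each subject is the successor of at most one other. Taking expectations and dividing by $b+1$ gives all three statements.

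(2) Let
$$\Gamma=\{(v,Z_j(v)):\ j\le l,\ s\le v<\tau_j\}.$$
This set is determined by the first $l$ subjects. For a path started at time $s$, let $\rho$ be the first time its graph enters $\Gamma$, truncated at $t$. With $\Gamma$ held fixed, put
$$\psi(x,\Gamma)=E_{s,x}\big(u(\rho,Z(\rho))-u(s,x)\big)^2,$$
and let $\psi_l(x)=E\psi(x,\Gamma)$.

Enlarge the filtration to $\mathcal H(v)$ by revealing the first $l$ subjects completely at time $0$. Let $\Omega_l\in\mathcal H(s)$ be the event that the successor exists and has index greater than $l$. On $\Omega_l$ define a modified tracer $\tilde Z$. It behaves like the tracer until its carrier is censored or joins a leader of index at most $l$. From then on it follows the complete history of that carrier.

The modified tracer uses only subjects of index greater than $l$, and it changes carriers only at stopping times at which the two carriers have the same marker value. Apply (6.1) with an arbitrary pair $(t',\varphi)$ in place of $(t,g)$. It shows that $P_{v,t'}\varphi(\tilde Z(v))$ equals its value at $s$ plus a finite sum of increments of bounded $\mathcal H$-martingales between stopping times. It is therefore an $\mathcal H$-martingale. Consequently, given $\mathcal H(s)$, the path $\tilde Z$ has law $P_{s,z_b^+}$.

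As long as $R(v)>l$, the two tracers have the same carrier. Moreover $v\le\rho$ at such times, where $\rho$ is computed for $\tilde Z$, because a tracer that touches $\Gamma$ during the stage passes to a leader of index at most $l$. The predictable variation of $u(v,\tilde Z(v))$ over $(s,\rho]$ has conditional mean $\psi(z_b^+,\Gamma)$. Hence
$$Q_l(z)\le E\big(I_{\Omega_l}\,\psi(z_b^+,\Gamma)\big).$$
On $\Omega_l$ the successor is also the successor among subjects $l+1,\dots,b$, and the latter is independent of $\Gamma$. Dropping the indicator gives $Q_l(z)\le E\psi_l(z^+_{b-l})$.

Now compute $\rho$ for the complete path of subject $l+1$, which is also independent of $\Gamma$. By (A2),
$$\int\psi_l\,dF_s=E\Big(I(l+1\text{ is at risk at }s)\int_s^{\rho}d\langle m_{l+1}\rangle\Big).$$
On the event in this display, $\tau_{l+1}\wedge t=\rho\wedge T_{l+1}\wedge C_{l+1}$, and $\langle m_{l+1}\rangle$ is constant after $T_{l+1}$. Given $\Gamma$ and the histories,
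$$P(C_{l+1}>s)\le e^{\gamma(v-s)}P(C_{l+1}> v). \tag{6.3}$$
Therefore $\int\psi_l\,dF_s\le q_{l+1}$. The last assertion follows from part (1), applied to $b-l$ subjects.

(3) Use the modified tracer with $l=0$. By part (1), after integration over $z$, the probability that the stage is running at time $v$ with position in $A$ is at most
$$\int P_{s,v}I_A\,dF_s=P(\text{at risk at }s,\ Z(v)\in A).$$
By (6.3) this is at most $e^{\gamma(v-s)}F_v(A)$. Now apply (6.2) to each possible carrier and sum. ∎

**Proof of Theorem 1** Fix an order and consider the stages that begin by time $t$. Let $\Delta_k$ be the value of $\Delta$ in stage $k$, and let $I_{kj}(v)$ indicate that subject $j$ is the carrier at $v$ in stage $k$. Both are zero if the stage does not occur, and $I_{kj}$ is predictable. A joining does not move the tracer, so (6.1) gives
$$g(Z^*(t))-u(z)=\sum_k\Big(\Delta_k+\sum_j\int_0^tI_{kj}\,dm_j\Big).$$
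Let $\bar\Delta_k$ and $W_{kj}$ be the averages of $\Delta_k$ and $I_{kj}$ over all orders. Then
$$u_n(z)-u(z)=\sum_k(\bar\Delta_k+M_k),\qquad M_k=\sum_j\int_0^tW_{kj}\,dm_j, \tag{6.4}$$
and by orthogonality $EM_k^2=\sum_jE\int_0^t W_{kj}^2\,d\langle m_j\rangle$.

Write $W_{kj}(v)=\sum_ra_r$, where $a_r$ is the fraction of orders in which $j$ has place $r$ in block $k$ and is the carrier at $v$. Subject $j$ has a given place in a fraction $1/n$ of the orders, so $a_r\le1/n$. Thus
$$W_{kj}(v)^2\le2\sum_ra_r\sum_{r'\le r}a_{r'}\le\frac2n\sum_rr\,a_r. \tag{6.5}$$

Every order gives the same distribution. For a fixed order, the starting time and position of stage $k$ depend only on the earlier blocks, and so are independent of block $k$. Also $r=\sum_{l\ge0}I(r>l)$. It follows from (6.5) that $EM_k^2$ is at most the average of $(2/n)\sum_{l<b_k}Q_l$ over the starting point of stage $k$. By Jensen's inequality, $E\bar\Delta_k^2$ is at most the corresponding average of $E\Delta^2$. For each starting time $s$, Lemmas 6.1 and 6.2 give
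$$\int\Big(E\Delta^2+\frac2n\sum_{l<b_k}Q_l\Big)dF_s\le\frac{EV_{b_k+1}(s)}{b_k+1}+\frac2n\sum_{l=1}^{b_k}q_l\le\mathcal B\max\Big(\frac1{b_k+1},\frac1n\Big). \tag{6.6}$$

Without censoring there is only stage $0$, with $s=0$, $b_0=n$ and $\gamma=0$. The term $\bar\Delta_0$ is known at time $0$, and so is orthogonal to $M_0$. Part (1) now follows from (6.6).

For part (2), integrate $z$ against $F$. By Lemma 6.2(3) and induction, the starting point of stage $k\ge1$ has subdistribution at most
$$e^{\gamma s}\,\frac{\gamma^ks^{k-1}}{(k-1)!}\,ds\,F_s(dx). \tag{6.7}$$
The factor in front of $F_s$ has integral at most $e^\gamma\gamma^k/k!$. Let $\|\cdot\|$ be the norm of $L_2(P\otimes F)$. Since $b_k+1\ge n2^{-k-1}$, (6.6) yields, for all $k\ge0$,
$$\|\bar\Delta_k+M_k\|^2\le2\cdot\frac{e^\gamma\gamma^k}{k!}\cdot\frac{2^{k+1}\mathcal B}{n}.$$
By the Schwarz inequality with weights $2^{-k-1}$,
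$$\mathcal R(u_n)\le\sum_k2^{k+1}\|\bar\Delta_k+M_k\|^2\le\frac{8e^\gamma\mathcal B}{n}\sum_k\frac{(4\gamma)^k}{k!}=\frac{8e^{7\gamma}(1+2D_n)}n .\qquad∎$$

**Proof of Theorem 2** Here (6.4) reads $u_n(z)-u(z)=\Delta+M_0$, and there are almost surely no ties. On $(z,\infty)$ the variable $z_k^+$ has density $k(1-F(x)+F(z))^{k-1}$ with respect to $F$. It equals $+\infty$ with probability $F(z)^k$. This has two consequences.

(i) If $k\le k'\le2k$, the law of $z_{k'}^+$ is at most twice the law of $z_k^+$.

(ii) If $\Psi\in L_1(F)$ and $\Psi(+\infty)=0$, then $E\Psi(z_k^+)\to\Psi(z)$ for almost every $z$. This is Lebesgue's differentiation theorem on the quantile scale.

We first dispose of $\Delta$. Put $\delta_n(z)=E|\Delta|$. Lemmas 6.1 and 6.2 give $\int\delta_n\,dF\le(1+2D_\infty)/n$. Hence $\sum_i2^{i/2}\delta_{2^i}(z)<\infty$ almost everywhere. By (i), $\sqrt n\,\delta_n(z)\to0$ almost everywhere.

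We next approximate $M_0$ by U-statistics of fixed order. Take an infinite sequence of subjects in their natural order. Let $R_n(v)$ be the index of the carrier when the first $n$ subjects are used, and put
$$H_{r,n}=\int_0^tI(R_n(v)=r)\,dm_r(v).$$
If $\mathcal S_n$ denotes averaging over permutations of the first $n$ subjects, then $M_0=\sum_{r\le n}\mathcal S_nH_{r,n}$.

*Large indices.* Applying the argument for (6.5) to the places $r>K$ gives
$$nE\Big(\sum_{r>K}\mathcal S_nH_{r,n}\Big)^2\le2\sum_{l=K}^{n-1}Q_l(z).$$
Since $Q_l$ is nonincreasing in $l$, for $n\ge4K$ the last sum is at most four times the sum over $K\le l\le n/2$. Put $\Psi_K=\sum_{l\ge K}\psi_l$. By Lemmas 6.1 and 6.2(2), $\Psi_0$ is integrable, so $\Psi_K\downarrow0$ almost everywhere. Lemma 6.2(2), (i) and (ii) now show that, for almost every $z$ and all $K$,
$$\limsup_n\,nE\Big(\sum_{r>K}\mathcal S_nH_{r,n}\Big)^2\le16\lim_nE\Psi_K(z^+_{\lceil n/2\rceil})=16\Psi_K(z). \tag{6.8}$$

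*Fixed indices.* We claim that $H_{r,n}$ converges in $L_2(P)$ as $n\to\infty$. Call the path of a tracer placed on subject $k$ the *route* of $k$. It does not depend on $n\ge k$. Routes are continuous until death, and two routes that meet coincide thereafter. Fix $v$, and mark the subjects whose routes have carrier $r$ at $v$.

Consider an unmarked subject whose initial value lies between those of two marked subjects. The two marked routes meet before $v$, so the route between them must have died by the time they meet. That death is out of order, because the lower marked route is still alive. Two such unmarked subjects that are separated by a marked one cannot share the same death.

The infinite list has finitely many out-of-order deaths almost surely, since $D_\infty<\infty$. So marked and unmarked subjects alternate only finitely often in the order of their initial values. As $z_n^+$ is nonincreasing in $n$, the indicator $I(R_n(v)=r)$ is eventually constant. The claim follows by dominated convergence.

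For $r\le p\le n$, group the permutations according to the subject in place $r$. This expresses $\mathcal S_n(H_{r,n}-H_{r,p})$ as the mean of $n$ orthogonal stochastic integrals, one for each $m_j$. By Jensen's inequality,
$$nE\big(\mathcal S_n(H_{r,n}-H_{r,p})\big)^2\le E(H_{r,n}-H_{r,p})^2. \tag{6.9}$$

*Conclusion.* For fixed $K\le p$, the variable $U_n=\mathcal S_n\sum_{r\le K}H_{r,p}$ is a centered U-statistic of order $p$ with a square integrable kernel. By Hoeffding (1948), there is a centered $\xi^{K,p}$ such that $\sqrt n\,U_n-n^{-1/2}\sum_i\xi^{K,p}(X_i)\to0$ in $L_2$.

By (6.8) and (6.9), $\limsup_n nE(M_0-U_n)^2$ can be made arbitrarily small by choosing first $K$ and then $p$. Along a sequence of such choices, the functions $\xi^{K,p}$ are Cauchy in $L_2$. Their limit $\xi_z$ satisfies $\sqrt n\,M_0-n^{-1/2}\sum_i\xi_z(X_i)\to0$ in $L_2$. This proves the expansion. The bound on $\int E\xi_z^2\,dF$ follows from Fatou's lemma and (6.6). ∎

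**Proof of Theorem 3** Suppose that leader $k$ dies at $v$, and that a leader $j$ below it is alive at $v$. Then $Z_j(v)\le Z_k(v-)\le\beta(v)$, which is impossible for a living subject. This proves (1).

For (2), we first show that $u(s,\cdot)$ is nondecreasing. Start independent paths $Z$ and $Z'$ at time $s$ from $x<x'$. Stop the martingale $u(v,Z'(v))-u(v,Z(v))$ when the living paths meet, or at $t$. At a meeting it is zero. If there is no meeting, then at time $t$ either $Z$ is dead, or both are alive and $Z(t)<Z'(t)$. The stopped value is thus nonnegative, so $u(s,x')\ge u(s,x)$.

It follows that every $\Delta_k$ is nonnegative and that $V_l'(s)=1$. By (6.4), $Eu_G(z)\ge u(z)$ for every $z$. By Lemma 6.2(1) and (6.7),
$$\int(Eu_G-u)\,dF\le\sum_k\frac{e^\gamma\gamma^k}{k!}\,\frac{2^{k+1}}G=\frac{2e^{3\gamma}}G. \tag{6.10}$$
The sequence defining $V_l$ has both $0$ and $1$ as end entries. The proofs of Lemma 6.2 and Theorem 1 therefore apply equally to the lower version. Its bias is nonpositive and obeys (6.10) in absolute value.

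Theorem 4 of Maurer and Pontil (2009) concerns $G$ i.i.d. variables in $[0,1]$ with sample variance $s^2$. It states that, with probability at least $1-\delta$, their expectation exceeds their sample mean by at most
$$s\sqrt{2\log(2/\delta)/G}+7\log(2/\delta)/\{3(G-1)\}.$$
Apply it with $\delta=\epsilon/2$ to the upper estimates, and to one minus the lower estimates. This gives the coverage.

Finally, Theorem 1 gives $\int Es_\pm^2\,dF\le8e^{7\gamma}/G$ and $\int\operatorname{Var}(\hat u_\pm)\,dF\le8e^{7\gamma}/G^2$. These bounds, (6.10) and the Schwarz inequality give the bound on the length. ∎

**Proof of Theorem 4** Merge $n+1$ subjects from time $s$. Call the distances between the markers of adjacent leaders *gaps*, and let $\nu(v)$ be the number of gaps at time $v$. The lowest leader cannot die out of order. So the expected number of out-of-order deaths is at most $\alpha_0E\int_s^1\nu(v)\,dv$.

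Define $\delta$ by $1/\delta=1/\sigma_0+4\mu_0/\sigma_0^2$, and put $\phi(x)=\int_0^x(1-y/\delta)_+\,dy$. Let $\Xi(v)$ be the sum of $\phi$ over the gaps. Since $\phi$ is nonnegative and subadditive, deleting a leader does not increase $\Xi$.

Between deletions, a gap $x$ has drift at most $2\mu_0$, and its quadratic variation grows at rate at least $2\sigma_0^2$. Reflection can only shorten it. By the Itô-Tanaka formula, the drift of $\phi(x)$ is at most
$$\Big(2\mu_0-\frac{\sigma_0^2}\delta\Big)I(x<\delta)\le-\frac{\sigma_0^2}{2\delta}I(x<\delta).$$
Let $\nu'(v)$ count the gaps shorter than $\delta$. Then $\Xi(v)+(\sigma_0^2/2\delta)\int_s^v\nu'(w)\,dw$ is a nonnegative local supermartingale. As $\phi(x)\le x$, we have $E\Xi(s)\le\ell_n$, and hence $E\int_s^1\nu'\,dv\le2\delta\ell_n/\sigma_0^2$.

The number of the remaining gaps is at most the range of the leaders divided by $\delta$. Since $\delta\le\sigma_0$,
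$$E\int_s^1\nu\,dv\le\ell_n\Big(\frac{2\delta}{\sigma_0^2}+\frac1\delta\Big)\le\ell_n\Big(\frac3{\sigma_0}+\frac{4\mu_0}{\sigma_0^2}\Big).\qquad∎$$

**Proof of Theorem 5** In both parts the marker is constant in time, and we compute a Bayes risk.

(1) Let the marker be uniform on $(0,1)$. Let $\beta(v)=0$ for $v<t$ and $\beta(v)=\theta$ for $v\ge t$, so that $u(z)=I(z>\theta)$. Give $\theta$ the uniform prior. Its posterior is uniform on the spacing of the sample that contains it. The posterior variance of $u(z)$, integrated over $z$, is one sixth of the length of that spacing. The expected length is $2/(n+2)$, so the Bayes risk is $1/(3n+6)$.

(2) Let the marker be uniform on $\{0,\dots,d\}$. A subject with value $j$ never dies with probability $\theta_j$, and otherwise dies at a time uniform on $(0,t)$. There are at most $d+1$ leaders, and the lowest cannot die out of order, so $D_n\le d$.

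Give the $\theta_j$ independent uniform priors. If $n_j$ subjects have value $j$, the Bayes risk for $\theta_j$ is $1/\{6(n_j+2)\}$. Since $En_j=n/(d+1)$, Jensen's inequality gives the stated bound. ∎
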